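# The Cost of Ridge Regularization for Convex Losses, One Derivative at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic gradient methods that read one number about the loss per step, such as a directional derivative or a function value. We ask how many steps are needed to match ridge regularization with tuning parameter $\lambda$, for a general smooth convex loss. We give a method whose cost depends only on the ridge degrees of freedom of the Hessian. The dimension plays no role, and the Hessian's eigenvectors may change arbitrarily from point to point. As a consequence, we find the minimax rate of derivative-free convex optimization when the Hessian has bounded Schatten-$q$ quasi-norm. After $N$ function values, in high dimensions, the optimal error is of exact order $N^{-1/q}$ for $1/2<q\le1$, and is $N^{-2+o(1)}$ for $q=1/2$. Thus, when the square roots of the Hessian's eigenvalues have a bounded sum, function values alone nearly attain Nesterov's accelerated rate, in any dimension.

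## 1 Introduction

Stochastic gradient descent (SGD) is attractive for two reasons: its steps are cheap, and stopping it early regularizes. For least squares, Ali et al. (2020) compared a continuous-time model of SGD at time $t$ with ridge regression at $\lambda=1/t$. With one observation per step, the step size is typically of order $1/\operatorname{tr}\hat\Sigma$, where $\hat\Sigma$ is the sample covariance matrix. Reaching the tuning parameter $\lambda$ then takes about $\operatorname{tr}\hat\Sigma/\lambda$ steps. Among the problems they left open were a precise account of this computational-statistical trade-off, and a theory for general convex losses.

Each of these steps reads one number about the current iterate, namely a residual, which is a partial derivative of the dual objective. Coordinate descent, random-direction gradient methods and derivative-free methods also read one number per step. This suggests a question: for a general convex loss, how many such numbers does it take to reach a given point on the ridge path?

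Even for a quadratic with known Hessian, one number is needed for each direction that ridge fits. We show that, for a wide range of spectra, this many suffice for every smooth convex loss, up to a constant.

**Summary of Contributions.**

- We give a method that matches the loss of the ridge estimator, and whose final gradient encodes the ridge coefficients (Theorem 1). If the degrees of freedom at each level $\nu\ge\lambda$ are at most $K(\lambda/\nu)^q$, it uses $O(K)$ directional derivatives when $q>1/2$, and $K^{1+o(1)}$ when $q=1/2$.
- We deduce the minimax rates stated in the abstract (Theorem 2). To our knowledge, the best dimension-free rate previously established for these classes was $1/N$.
- When $\nabla^2f\preceq M$ in dimension $p$, we compute the ridge coefficients from about $p+(\operatorname{tr}M^{1/2}/\sqrt\lambda)^{1+o(1)}$ partial derivatives (Theorem 3). Accelerated coordinate descent has $\sum_iM_{ii}^{1/2}$ in place of $\operatorname{tr}M^{1/2}$, which can be larger by a factor of $\sqrt p$.

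**Outline.** Section 2 introduces the key geometric fact and the method. Section 3 contains the main results. Section 4 treats partial derivatives, Section 5 gives examples, and Section 6 discusses limitations. The lemmas are proved in the supplement.

**Related Work.** *Implicit Regularization.* Optimization paths are compared with ridge paths by Suggala et al. (2018) and Ali et al. (2019, 2020). Paik et al. (2025) give inequalities that transfer statistical guarantees to gradient descent on general convex losses. These works analyze standard algorithms, whereas we ask for the best possible cost.

*Methods That Read One Number per Step.* The accelerated method of Nesterov and Spokoiny (2017) reaches error $e$ with $O(p\,e^{-1/2})$ function values. Without acceleration, $p$ can be replaced by a bound on the trace of the Hessian (Malladi et al., 2023; Yue et al., 2023).

The closest work is Yue et al. (2023), who introduced $\mathrm{ED}_q=\sup_\beta\operatorname{tr}(\nabla^2f(\beta)^q)$. They state a bound of $\tilde O(\mathrm{ED}_{1/2}e^{-1/2}+p)$ for quadratics, and $\tilde O(\mathrm{ED}_{1/2}e^{-1/2}+p\,e^{-2/7})$ for convex losses with a Lipschitz Hessian. We remove both the Lipschitz assumption and the term involving $p$, at the price of a subpolynomial factor, and find the exact rate for $q>1/2$.

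Yarotsky (2025) accelerates SGD on infinite-dimensional quadratics with power-law spectra. Accelerated coordinate and subspace methods appear in Allen-Zhu et al. (2016), Nesterov and Stich (2017) and Omiya et al. (2026). Dorn et al. (2026) prove dimension-dependent lower bounds for exact function values.

*Sketching.* We borrow several ideas. Recovering a ridge solution from the gradient at a sketched solution is the dual random projection of Zhang et al. (2013). Pilanci and Wainwright (2016) analyze iterative sketching through Gaussian widths. Dereziński and Sidford (2025) solve linear systems with a recursive chain of smaller, more regularized sketches. Each level of our recursion is an accelerated proximal point method (Güler, 1992; Lin et al., 2015). These sketching results rely on a fixed data matrix. Our main new ingredients are a width bound that needs no such matrix, and a recursion that never forms a full gradient.

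## 2 Preliminaries

### 2.1 Ridge Regularization and Degrees of Freedom

Throughout, $f:\mathbb R^p\to\mathbb R$ is convex and twice continuously differentiable, $\|\cdot\|$ is the Euclidean or operator norm, and $C,C_0$ are absolute constants. Define
$$
\beta_\lambda=\operatorname*{argmin}_\beta\Big\{f(\beta)+\frac\lambda2\|\beta\|^2\Big\},\qquad
\mathrm{df}(\nu)=\sup_\beta\operatorname{tr}\big[\nabla^2f(\beta)(\nabla^2f(\beta)+\nu I)^{-1}\big].
$$
For least squares, $\mathrm{df}$ is the usual degrees of freedom of ridge regression. We assume that, for known $q\in[1/2,1]$ and $K\ge16$,
$$
\mathrm{df}(\nu)\le K(\lambda/\nu)^q\quad\text{for all }\nu\ge\lambda. \tag{1}
$$
This is a pointwise form of the capacity condition from kernel regression. Since $s/(s+\nu)\le(s/\nu)^q$, it holds whenever $K\ge\mathrm{ED}_q/\lambda^q$.

A *query* returns the exact value of $\langle\nabla f(\beta),v\rangle$ for a chosen pair $(\beta,v)$. Function values are treated in Theorem 2.

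### 2.2 Basic Properties of the Dual Gap

Let $f^*$ be the convex conjugate of $f$, and let $f_\nu(z)=\min_\beta\{f(\beta)+\frac\nu2\|\beta-z\|^2\}$ be its Moreau envelope. Recall that $(f_\nu)^*=f^*+\|\cdot\|^2/(2\nu)$. Differentiating the optimality condition gives
$$
\nabla^2f_\nu(z)=\nu H(H+\nu I)^{-1}, \tag{2}
$$
where $H$ is the Hessian of $f$ at the minimizing $\beta$.

We measure progress by the *gap* at level $\nu$ and center $z$,
$$
\gamma_{\nu,z}(\alpha)=f^*(\alpha)+\frac{\|\alpha\|^2}{2\nu}-\langle z,\alpha\rangle+f_\nu(z).
$$
It is nonnegative, $1/\nu$-strongly convex, and vanishes at $\alpha^*=\nabla f_\nu(z)$. Hence
$$
\|\alpha-\alpha^*\|^2\le2\nu\,\gamma_{\nu,z}(\alpha). \tag{3}
$$
When $z=0$, we have $\alpha^*=-\nu\beta_\nu$. So a point whose *gradient* has a small gap encodes the ridge solution.

Our first lemma shows that the vectors with a small gap behave like a ball of dimension $\mathrm{df}(\nu)$.

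**Lemma 1.** Fix $z$ and $\nu,\Delta>0$. Let $g\sim N(0,I_p)$. Then
$$
\mathbb E\sup\{\langle g,\alpha\rangle:\gamma_{\nu,z}(\alpha)\le\Delta\}\le\sqrt{2\nu\Delta\,\mathrm{df}(\nu)}.
$$

**Remark 1.** No common low-dimensional subspace for the Hessians is assumed. Convexity turns the pointwise bound on the Laplacian of $f_\nu$ into a global bound. The Gaussian width of a set of gradients was used for a different purpose by Eldan (2018).

A *sketch* is a $b\times p$ matrix $S$ with i.i.d. $N(0,1/b)$ entries. We write $\Pi=S^TS$. Computing $S\nabla f(\beta)$ takes $b$ queries.

**Lemma 2.** Fix $z$, and $\omega$ with $\|\omega\|\le1$. Let $\gamma=\gamma_{1,z}$ have minimizer $\alpha^*$, and let $A=\{\gamma\le1\}$. Write $\|\cdot\|_B$ for the gauge of the symmetric convex set $B=A-A+[-\omega,\omega]$. Then
$$
\|v\|\le4\|v\|_B,\qquad\|\omega\|_B\le1,\qquad\|\alpha-\alpha^*\|_B\le1+\gamma(\alpha). \tag{4}
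$$
Moreover, let $\varepsilon,\delta_0\in(0,1/2]$ and $b\ge C_0\varepsilon^{-2}(\mathrm{df}(1)+\log(2/\delta_0))$. With probability at least $1-\delta_0$, all $v,v'$ of finite gauge satisfy
$$
|\langle(\Pi-I)v,v'\rangle|\le\varepsilon\|v\|_B\|v'\|_B. \tag{5}
$$

### 2.3 The Method

Fix an integer $r\ge1000$, to be chosen later. Put
$$
\lambda_l=r^{2l}\lambda,\qquad K_l=r^{-2ql}K,\qquad T=\lceil7r\log r\rceil,\qquad J=\lceil70\log r\rceil.
$$
Let $m\ge0$ be the smallest integer with $K_{m+1}\le1/4$. By (1), $\mathrm{df}(\lambda_l)\le K_l$. In particular,
$$
\nabla^2f\preceq LI,\qquad L=\lambda_{m+1}/3. \tag{6}
$$
Given a failure probability $\delta$, set
$$
\delta_0=\delta(TJ)^{-(m+1)},\qquad b_l=\big\lceil C_0r^{70}\big(K_l+\log(2/\delta_0)\big)\big\rceil.
$$
This corresponds to $\varepsilon=r^{-35}$ in Lemma 2. Every sketch below is drawn independently of the past.

**Refine$_l(\beta,c,\Pi,\theta,a)$.** Define $v(\alpha)=\theta-(\alpha-a)/\lambda_l$. Repeat the following $J$ times, then return $\beta$:
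$$
\beta\leftarrow\mathrm{Solve}_l\big(\beta,\;c+\Pi\,v(\nabla f(\beta))\big).
$$

**Solve$_l(\beta,c)$.** If $l=m+1$, return $c$. Otherwise, draw a sketch with $b_l$ rows, and set $a=\nabla f(\beta)$, $\mu=\lambda_l/(1-r^{-2})$ and $u=w=0$. Perform $T$ rounds of the following, then return $\beta$:

1. $\theta\leftarrow(ru+w)/(r+1)$.
2. $\beta\leftarrow\mathrm{Refine}_{l+1}(\beta,c,\Pi,\theta,a)$.
3. $h\leftarrow(a-\nabla f(\beta))/\mu$.
4. $u\leftarrow(1-r^{-2})\theta+r^{-2}h$, and $w\leftarrow(1-r^{-1})w+r^{-1}h$.

**Main loop.** Start at $\beta=0$. For $l=m,m-1,\dots,0$, draw a sketch with $b_l$ rows and set $\beta\leftarrow\mathrm{Refine}_l(\beta,0,\Pi,0,0)$. Output the final point $\hat\beta$.

The vectors $a,u,w,\theta,h$ are never formed. They affect $\beta$ only through $\Pi$, so we store only their images under $S$. Apart from recursive calls to Solve, one call to $\mathrm{Solve}_l$ therefore makes at most $(TJ+1)b_l$ queries.

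**Remark 2.** The call $\mathrm{Solve}_l(\beta,c)$ aims to halve the gap at level $\lambda_l$ and center $c+\nabla f(\beta)/\lambda_l$. Going one level deeper multiplies the number of calls by about $r$, thanks to acceleration. It divides the sketch size by about $r^{2q}$. This balance explains the threshold $q=1/2$.

**Remark 3 (Rescaling).** Fix $l$ and $\Delta>0$, and let $\sigma=\sqrt{\Delta/\lambda_l}$. Replace $f$ by $f(\sigma\,\cdot)/\Delta$, each $\lambda_k$ by $\lambda_k/\lambda_l$, and each point $\beta$ by $\beta/\sigma$. This change commutes with the method, preserves (1), and divides all gaps by $\Delta$. In the analysis we may thus take $\lambda_l=\Delta=1$.

## 3 Loss and Complexity Bounds

### 3.1 Guarantees for the Subroutines

We say that a claim about a procedure holds *reliably* if it fails with probability at most $\delta_0$ times the number of sketches the procedure draws, including those in recursive calls.

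Call level $l$ *valid* if the following is true. Fix any $\beta,c$, and let $\gamma=\gamma_{\lambda_l,\,c+\nabla f(\beta)/\lambda_l}$. Fix any $\Delta>0$ with $\gamma(\nabla f(\beta))\le\Delta$. Then $\beta'=\mathrm{Solve}_l(\beta,c)$ reliably satisfies both
$$
\gamma(\nabla f(\beta'))\le\Delta/2, \tag{7}
$$
$$
\langle\nabla f(\beta'),\beta'-c\rangle\le r^8\big(\Delta+\|\nabla f(\beta)\|\sqrt{\Delta/\lambda_l}\big). \tag{8}
$$
Both inequalities are invariant under rescaling. The second lets us pass from gaps to losses.

Write $\eta=r^{-22}$. The next lemma says that Refine tolerates the error made by sketching its center.

**Lemma 3.** Suppose that level $l$ is valid and $\lambda_l\ge1$. Fix the inputs of $\mathrm{Refine}_l$, and let $\gamma=\gamma_{\lambda_l,\,c+\theta+a/\lambda_l}$ have minimizer $\alpha^*$. Assume that $\gamma(\nabla f(\beta))\le r^6$, and that
$$
|\langle(\Pi-I)v(\alpha'),\alpha-\alpha^*\rangle|\le\eta(1+\gamma(\alpha)) \tag{9}
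$$
for all $\alpha$ and all $\alpha'$ with $\gamma(\alpha')\le r^6$. Let $\beta^-,\beta^+$ be the input and output points of the last of the $J$ calls, with gradients $\alpha^-,\alpha^+$. Then, reliably,
$$
\gamma(\alpha^\pm)\le10\eta,\qquad
\langle\alpha^+,\beta^+-c-\Pi v(\alpha^-)\rangle\le r^{-2}(1+\|\alpha^-\|). \tag{10}
$$

**Lemma 4.** Every level $l=0,\dots,m+1$ is valid.

**Remark 4.** Each sketch is required to be accurate only on one set, which is determined before the sketch is drawn. This is why rotating Hessians cause no difficulty. The required accuracy is also the same at every level, so it does not deteriorate with the depth of the recursion.

### 3.2 Matching the Ridge Estimator

Combining the lemmas gives our main result.

**Theorem 1.** Fix $\lambda>0$ and $\epsilon,\delta\in(0,1/2]$, and assume (1). There is a choice of $r$, depending only on $q,\epsilon,K$, such that with probability at least $1-\delta$,
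$$
f(\hat\beta)\le f(\beta_\lambda)+\epsilon\lambda\|\beta_\lambda\|^2,\qquad
\big\|\beta_\lambda+\nabla f(\hat\beta)/\lambda\big\|\le\epsilon\|\beta_\lambda\|. \tag{11}
$$
In particular, $f(\hat\beta)\le\min_\beta\{f(\beta)+\frac\lambda2\|\beta\|^2\}$. The number of queries is at most

- $C_{q,\epsilon}\,K\log(1/\delta)$, if $q>1/2$;
- $C_\epsilon\,K\exp\big(C\sqrt{\log K\log\log K}\big)\log(1/\delta)$, if $q=1/2$.

*Proof.* If $\nabla f(0)=0$, then $\beta_\lambda=0$ and the method stays at $0$. Otherwise, the numbers $R_l=\|\beta_{\lambda_l}\|$ are positive and nonincreasing in $l$. Write $\gamma_l=\gamma_{\lambda_l,0}$.

*Following the path.* We claim that, just before stage $l$ of the main loop, the current gradient $\alpha$ satisfies
$$
\gamma_{l+1}(\alpha)\le2\lambda_{l+1}R_{l+1}^2. \tag{12}
$$
Since $f^*(\nabla f(0))=-f(0)$ and $f_\nu\le f$, we have, for every $\nu$,
$$
\gamma_{\nu,0}(\nabla f(0))\le\frac{\|\nabla f(0)\|^2}{2\nu}\le\frac{(\nu+L)^2\|\beta_\nu\|^2}{2\nu}. \tag{13}
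$$
With (6), this gives (12) for $l=m$.

Assume (12) at stage $l$, and rescale so that $\lambda_l=R_l=1$. Then $\gamma_{l+1}(\alpha)\le2r^2$, and (3) gives $\|\alpha\|\le3r^2$. As $f_1\le f_{r^2}$,
$$
\gamma_l(\alpha)\le\gamma_{l+1}(\alpha)+\|\alpha\|^2/2\le r^6.
$$
Apply Lemma 2 with $z=0$ and $\omega=\alpha^*=-\beta_{\lambda_l}$. Here $v(\alpha')=-\alpha'$. By (4), $\|\alpha'\|_B\le2+r^6$ whenever $\gamma_l(\alpha')\le r^6$. So (4) and (5) imply (9). Lemmas 3 and 4 now give (10), and in particular (12) for the next stage.

*The last stage.* Take $l=0$, in the same units. By (3), (4) and (10),
$$
\|\alpha^\pm-\alpha^*\|\le5r^{-11},\qquad\|\alpha^\pm\|\le2,\qquad\|\alpha^\pm\|_B\le3.
$$
Convexity, $\beta_\lambda=-\alpha^*$, (5) and (10) give
$$
\begin{aligned}
f(\hat\beta)-f(\beta_\lambda)&\le\langle\alpha^+,\hat\beta+\alpha^*\rangle\\
&=\langle\alpha^+,\hat\beta+\Pi\alpha^-\rangle+\langle\alpha^+,\alpha^*-\alpha^-\rangle-\langle\alpha^+,(\Pi-I)\alpha^-\rangle\\
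&\le3r^{-2}+10r^{-11}+9r^{-35}\le1/r.
\end{aligned}
$$
Undoing the rescaling yields (11), provided $r\ge1/\epsilon$.

*Probability and cost.* There are at most $J\sum_{k\le l}(TJ)^k\le2J(TJ)^l$ calls to $\mathrm{Solve}_l$. Hence at most $m+1+4J(TJ)^m\le(TJ)^{m+1}$ sketches are drawn, and the failure probability is at most $\delta$.

Let $\rho=TJ/r^{2q}$. Then $(TJ)^lK_l=K\rho^l$. Also, $\sum_{l\le m}(TJ)^l\le8K\rho^m$, because $K_m>1/4$. The number of queries is therefore at most
$$
\sum_{l=0}^m\big[J+2J(TJ)^l(TJ+1)\big]b_l\le r^CK\log(1/\delta)\sum_{l=0}^m(l+1)\rho^l.
$$
Note that $\rho\le Cr^{1-2q}\log^2r$.

If $q>1/2$, take $r\ge\max(1000,1/\epsilon)$ large enough that $\rho\le1/2$. The last sum is then at most $4$.

If $q=1/2$, take $r=\lceil\max\{1000,1/\epsilon,\exp\sqrt{\log K\log\log K}\}\rceil$. Since $m\le\log(4K)/\log r$ and $\rho\le C\log^2r$, the stated bound follows. ∎

**Remark 5.** By (11), $\tilde\beta=-\nabla f(\hat\beta)/\lambda$ estimates any target as well as ridge does, up to $\epsilon\|\beta_\lambda\|$ in norm. A prediction $x^T\tilde\beta$ costs one more query. The point $\hat\beta$ itself may have a large norm.

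**Remark 6.** If $f$ is $\kappa$-strongly convex, take $\lambda=\kappa/2$ and move the origin to the current point. One run then halves $f-\min f$. Restarting gives linear convergence, at $(\mathrm{ED}_{1/2}/\sqrt\kappa)^{1+o(1)}\log(1/\delta)$ queries per halving.

### 3.3 The Minimax Rate

Let $\mathcal F_q(Z,R)$ be the class of convex $C^2$ functions on $\mathbb R^p$ that have a minimizer of norm at most $R$ and satisfy $\operatorname{tr}(\nabla^2f(\beta)^q)\le Z^q$ everywhere. Let $\mathcal E_q(N)$ be the infimum of the errors $f(\hat\beta)-\min f$ that a randomized algorithm can guarantee with probability $9/10$, for each $f$ in the class, from $N$ exact function values.

**Theorem 2.** Fix $Z,R>0$ and $q\in[1/2,1]$.

- Uniformly in $p$,
$$
\mathcal E_q(N)\le C_qZR^2N^{-1/q}\ \text{ for }q>1/2,\qquad\mathcal E_{1/2}(N)\le ZR^2N^{-2+o(1)}.
$$
- If $p\ge2N$, then $\mathcal E_q(N)\ge\frac14ZR^2(2N)^{-1/q}$.

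The same bounds hold for directional derivatives.

*Proof. Upper bound.* Apply Theorem 1 with $\epsilon=1/2$, $\delta=1/10$ and $\lambda=ZK^{-1/q}$, taking $K$ as large as a budget of $N/2$ queries permits. Then $K\ge c_qN$ if $q>1/2$, and $K\ge N^{1-o(1)}$ if $q=1/2$. The error is at most $\lambda R^2/2$. If $N$ is too small to allow $K\ge16$, output $0$, whose error is at most $ZR^2/2$.

Now replace each derivative by $(f(\beta+tv)-f(\beta))/t$, which costs two function values and errs by at most $tL\|v\|^2/2$. The sketches can all be drawn in advance. Given them, each query point and the output are known linear functions of earlier answers. Since $\nabla f$ is $L$-Lipschitz, induction on the queries shows that the output moves by at most $Dt$. Here $D$ is computable from the sketches and parameters alone.

Choose $t$ so that $L(Dt)^2\le\lambda R^2$. The function $\sqrt{f-\min f}$ is $\sqrt{L/2}$-Lipschitz, because $\|\nabla f\|^2\le2L(f-\min f)$. So the error is at most $2\lambda R^2$.

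*Lower bound.* We use the standard dimension-counting argument. Fix $M\succeq0$ with eigenvalues $s_1\ge s_2\ge\cdots$, and let $V$ be spanned by its top $2N$ eigenvectors. Draw $\xi$ uniformly from the sphere of radius $R$ in $V$, and set $f(\beta)=\frac12\beta^TM\beta-\beta^TM\xi$.

Condition on the algorithm's randomness. A query of either type reveals one linear functional of $\xi$. By Gram–Schmidt and padding, we may assume that the $N$ functionals are orthonormal in $V$. By induction, after each answer the unobserved component of $\xi$ is conditionally uniform on a sphere in the unobserved subspace. So the answers have the law of $N$ fixed coordinates of $\xi$.

The final unobserved component $\xi_\perp$ therefore satisfies $\|\xi_\perp\|^2\ge R^2/2$ with probability $1/2$. Given the answers, $\xi_\perp$ is symmetric, so $\|P_V\hat\beta-\xi\|\ge\|\xi_\perp\|$ with conditional probability at least $1/2$. Hence
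$$
f(\hat\beta)-\min f\ge s_{2N}R^2/4\quad\text{with probability at least }1/4. \tag{14}
$$
Take $M$ to have $2N$ eigenvalues equal to $Z(2N)^{-1/q}$ and the rest zero. ∎

## 4 Coefficient Bounds from Partial Derivatives

When the Hessians have a common upper bound, the sketches can be replaced by mini-batches of coordinates.

**Theorem 3.** Fix $\lambda>0$ and $\epsilon,\delta\in(0,1/2]$. Suppose that $\nabla^2f\preceq M$, and that positive numbers $\pi_i\ge(M^{1/2})_{ii}$ are given. Put $\bar\pi=\sum_i\pi_i$, $K=\max(16,\bar\pi/\sqrt\lambda)$ and $k=\lceil2\log_2((1+K^2)/\epsilon)\rceil$. Then
$$
O\Big(k\big[p+K^{1+o(1)}\log(pk/\delta)\big]\Big)
$$
partial derivatives suffice to find $\tilde\beta$ with $\|\tilde\beta-\beta_\lambda\|\le\epsilon\|\beta_\lambda\|$, with probability at least $1-\delta$.

*Proof.* Condition (1) holds with $q=1/2$. At level $l$, let the rows of $S$ be i.i.d., equal to $e_i^T\sqrt{\bar\pi/(b_l\pi_i)}$ with probability $\pi_i/\bar\pi$. Take $b_l=\lceil Cr^{70}K_l\log(2p/\delta_0)\rceil$. We check (5) for $\omega=0$.

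Let $W=M(M+\lambda_lI)^{-1}$. In rescaled units, (2) gives $\nabla^2f_1\preceq W$. Therefore
$$
\gamma(\alpha)=\sup_v\{\langle\alpha,v\rangle-f_1(z+v)+f_1(z)\}\ge\sup_v\{\langle\alpha-\alpha^*,v\rangle-v^TWv/2\}.
$$
So $A-A$ lies in the image of the unit ball under $\sqrt8\,W^{1/2}$. It suffices to have $\|W^{1/2}\Pi W^{1/2}-W\|\le r^{-35}/8$.

The matrix $W^{1/2}\Pi W^{1/2}$ is an average of $b_l$ i.i.d. positive semidefinite matrices. Their mean is $W\preceq I$. Their norms are $W_{ii}\bar\pi/\pi_i\le K_l$, because $W\preceq(M/\lambda_l)^{1/2}$. For such an average and $t\le1$, the matrix Bernstein inequality (Tropp, 2015, Corollary 6.2.1) bounds the probability of a deviation exceeding $t$ by $2p\exp(-b_lt^2/(4K_l))$. This proves (5).

The proofs of (7) and of the gap bounds in (10) use neither $\omega$ nor (8). So (7) holds for these sketches. Starting at $0$, repeat $\beta\leftarrow\mathrm{Solve}_0(\beta,-\nabla f(\beta)/\lambda)$ a total of $k$ times, with $\delta/k$ in place of $\delta$. Every call has center $0$, so it halves our bound on $\gamma_{\lambda,0}$.

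The initial gap is bounded by (13), where we may replace $L$ by $\|M\|\le K^2\lambda$. By (3), $\tilde\beta=-\nabla f(\beta)/\lambda$ has error at most $2^{-k/2}(1+K^2)\|\beta_\lambda\|$. Each full gradient costs $p$ partial derivatives, and the calls are counted as in Theorem 1. ∎

**Remark 7.** This recovers the setting of mini-batch SGD. Consider minimizing $\frac1{2n}\|y-X\beta\|^2+\psi(\beta)$, where $\psi$ is $C^2$ and $\lambda$-strongly convex. Its dual is a ridge problem with tuning parameter $n$ and loss $f(\xi)=\psi^*(X^T\xi)-y^T\xi$. Up to sign, a partial derivative of $f$ is one residual at $\beta=\nabla\psi^*(X^T\xi)$. Theorem 3 applies with $M=XX^T/\lambda$ and $K=\max(16,\operatorname{tr}\hat\Sigma^{1/2}/\sqrt\lambda)$.

## 5 Examples

*Generalized linear models.* Let $f(\beta)=\frac1n\sum_i\ell(x_i^T\beta,y_i)$ with $0\le\ell''\le1$, as in least squares or logistic regression. Suppose that $\hat\Sigma$ has eigenvalues $s_j\asymp j^{-a}$, with $1<a<2$. Since $\nabla^2f\preceq\hat\Sigma$, condition (1) holds with $q=1/a$ and $K\asymp\lambda^{-1/a}$, for $\lambda\le1$. For $p\gtrsim\lambda^{-1/a}$, the costs of reaching error $\lambda$ when $R=1$ compare as follows.

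| Method | Order of the number of queries |
|---|---|
| Unaccelerated random directions | $\lambda^{-1}$ |
| Nesterov and Spokoiny (2017) | $p\lambda^{-1/2}$ |
| Yue et al. (2023), Lipschitz Hessian, up to logarithms | $p^{1-a/2}\lambda^{-1/2}+p\lambda^{-2/7}$ |
| Theorem 1 | $\lambda^{-1/a}$ |
| Lower bound (14), least squares with known $X$ | $\lambda^{-1/a}$ |

Here the optimal computational cost has the same order as the statistical degrees of freedom.

*A rotating Hessian.* The Hessian of $\log\sum_je^{\beta_j}$ is at most $\operatorname{diag}(\varpi)$, where $\varpi$ is the vector of softmax probabilities. Thus $\mathrm{ED}_{1/2}\le\sqrt p$.

In contrast, any fixed upper bound $M\succ0$ dominates every $(e_i-e_j)(e_i-e_j)^T/4$. Disjoint pairs give $\lfloor p/2\rfloor$ orthonormal vectors $v$ with $v^TM^{-1}v\le2$. Jensen's inequality then gives $\operatorname{tr}M^{1/2}\ge\lfloor p/2\rfloor/\sqrt2$. So the pointwise condition (1) can be polynomially weaker than any condition on a fixed matrix.

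## 6 Discussion

For spectra decaying like $j^{-a}$ with $1<a<2$, an arbitrary smooth convex loss with unknown, varying curvature is no harder to regularize than a quadratic with known Hessian, up to a constant factor in the number of queries.

These are results about oracle complexity. The constants are very large, and the method is not proposed for practical use. We assume exact answers, and the finite-difference step may be extremely small. For non-quadratic losses we sample directions rather than observations. We do not know whether the subpolynomial factor at $q=1/2$ is necessary, and we have not determined the rate for $q<1/2$ or for noisy queries.

## Supplement

### S.1 Proof of Lemma 1

For $t>0$, the Fenchel–Young inequality for $f_\nu$ at $z+tg$ gives
$$
t\langle g,\alpha\rangle\le\gamma_{\nu,z}(\alpha)+f_\nu(z+tg)-f_\nu(z).
$$
By (2), $f_\nu$ has a bounded Hessian, and its Laplacian is at most $\nu\,\mathrm{df}(\nu)$. Itô's formula for Brownian motion run to time $t^2$ gives
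$$
\mathbb Ef_\nu(z+tg)-f_\nu(z)\le t^2\nu\,\mathrm{df}(\nu)/2.
$$
The expected supremum is thus at most $\Delta/t+t\nu\,\mathrm{df}(\nu)/2$. Optimize over $t$. ∎

### S.2 Proof of Lemma 2

By (3), $A$ has diameter at most $2\sqrt2$, so $B$ lies in the ball of radius $4$. Clearly $\omega\in B$. By convexity, $\alpha^*+(\alpha-\alpha^*)/(1+\gamma(\alpha))\in A$ whenever $\gamma(\alpha)$ is finite. This proves (4).

By Lemma 1, $w(B):=\mathbb E\sup_{v\in B}\langle g,v\rangle\le2\sqrt{2\,\mathrm{df}(1)}+1$. The matrix deviation inequality (Liaw et al., 2017) states that, for a bounded set $B$, with probability at least $1-2e^{-t}$,
$$
\sup_{v\in B}\big|\|Sv\|-\|v\|\big|\le Cb^{-1/2}\Big(w(B)+\sqrt t\,\sup_{v\in B}\|v\|\Big).
$$
For $t=\log(2/\delta_0)$ and $C_0$ large, the right side is at most $\varepsilon/20$. Then $Q(v)=\|Sv\|^2-\|v\|^2$ satisfies $|Q|\le\varepsilon/2$ on $B$. Since $B$ is symmetric and convex, the identity
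$$
\langle(\Pi-I)v,v'\rangle=Q\big(\tfrac{v+v'}2\big)-Q\big(\tfrac{v-v'}2\big)
$$
and homogeneity give (5). ∎

### S.3 Proof of Lemma 3

Let the current gradient $\alpha'$ have $\gamma(\alpha')\le r^6$, and put $e=(\Pi-I)v(\alpha')$. The next call has center
$$
c+\Pi v(\alpha')+\alpha'/\lambda_l=(c+\theta+a/\lambda_l)+e.
$$
Its gap is therefore $\tilde\gamma=\phi-\min\phi$, where $\phi(\alpha)=\gamma(\alpha)-\langle e,\alpha-\alpha^*\rangle$. By (9), $0.9\gamma-\eta\le\phi\le1.1\gamma+\eta$. As $\phi(\alpha^*)=0$, we have $\min\phi\in[-\eta,0]$, and so
$$
0.9\gamma-\eta\le\tilde\gamma\le1.1\gamma+2\eta.
$$

Define $g_0=r^6$ and $g_{j+1}=\frac23g_j+3\eta$, a decreasing sequence. Suppose that $\gamma(\alpha')\le g_j$ after $j$ calls. Conditionally on the past, apply validity with $\Delta=1.1g_j+2\eta$. The next gradient $\alpha''$ reliably satisfies
$$
0.9\gamma(\alpha'')-\eta\le0.55g_j+\eta,
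$$
so $\gamma(\alpha'')\le g_{j+1}$.

Now $g_j\le(2/3)^jr^6+9\eta$ and $(2/3)^{J-1}\le r^{-28}$. Thus $g_J\le g_{J-1}\le10\eta$, which proves the gap bounds. The last call has $\Delta\le13\eta$. By (8) and $\lambda_l\ge1$, the inner product in (10) is at most
$$
r^8\big(13\eta+\|\alpha^-\|\sqrt{13\eta}\big)\le r^{-2}(1+\|\alpha^-\|).\qquad∎
$$

### S.4 Proof of Lemma 4

We use downward induction on $l$. Throughout, $a$ is the gradient at the input point.

*Base case.* Let $l=m+1$. The output is $c$, so (8) is trivial. Put $\alpha=\nabla f(c)$ and $s=\|\alpha-a\|^2/(2\lambda_l)$. Up to an additive constant,
$$
\gamma=\phi+\frac{\|\cdot-a\|^2}{2\lambda_l},\qquad\phi=f^*-\langle c,\cdot\rangle+f(c).
$$
Here $\phi\ge0$ and $\phi(\alpha)=0$, so $\gamma(\alpha)\le s$. By (6), $f^*$ is $1/L$-strongly convex, so $\phi(a)\ge3s$. Hence $\gamma(a)-\gamma(\alpha)\ge2s\ge2\gamma(\alpha)$, which gives (7).

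Now let $l\le m$, and assume that level $l+1$ is valid. Rescale so that $\lambda_l=\Delta=1$. Then $\gamma=\gamma_{1,c+a}$, $\gamma(a)\le1$, and $\mu\in[1,2]$. Let $\alpha^*$ minimize $\gamma$.

Apply Lemma 2 with $\omega=a/\|a\|$, or $\omega=0$ if $a=0$, and condition on a sketch satisfying (5). Since $a,\alpha^*\in A$, (4) gives
$$
\|\alpha-a\|_B\le2+\gamma(\alpha). \tag{15}
$$

*Step 1: relating the two levels.* For $\theta\in\mathbb R^p$, let $z_\theta=c+\theta+a/r^2$. Let $\gamma_\theta=\gamma_{r^2,z_\theta}$, with minimizer $\alpha_\theta$. Define
$$
G(\theta)=f_{r^2}(z_\theta)-\langle a,\theta\rangle+\frac\mu2\|\theta\|^2,
\quad\text{so that}\quad\nabla G(\theta)=\alpha_\theta-a+\mu\theta.
$$
This function is $\mu$-strongly convex. By (2), its gradient is Lipschitz with constant $r^2+\mu=\mu r^2$. Let $\theta^*$ be its minimizer and $G^*$ its minimum.

Using $1/\mu=1-r^{-2}$ and completing the square gives the following identity, at first up to a constant independent of $\alpha$ and $\theta$:
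$$
\gamma(\alpha)+G(\theta)-G^*=\gamma_\theta(\alpha)+\frac{\|\alpha-a+\mu\theta\|^2}{2\mu}. \tag{16}
$$
Both sides have minimum zero, the right side at $(\alpha_{\theta^*},\theta^*)$. So the constant is zero. It also follows that $\alpha_{\theta^*}=\alpha^*$, and hence $\|\theta^*\|=\|a-\alpha^*\|/\mu\le\sqrt2/\mu$.

By (3), $\|\alpha-\alpha_\theta\|^2\le2r^2\gamma_\theta(\alpha)$. So (16) implies
$$
\gamma_\theta(\alpha)\le\gamma(\alpha)+G(\theta)-G^*,\qquad
\gamma(\alpha)\le3r^2\gamma_\theta(\alpha)+\|\nabla G(\theta)\|^2. \tag{17}
$$

*Step 2: inexact acceleration.* With $\tilde g=\nabla f(\beta)-a+\mu\theta$, the updates in Solve read
$$
u\leftarrow\theta-\frac{\tilde g}{\mu r^2},\qquad
w\leftarrow\Big(1-\frac1r\Big)w+\frac1r\Big(\theta-\frac{\tilde g}\mu\Big).
$$
If $\tilde g=\nabla G(\theta)$, this is Nesterov's method for a function with condition number $r^2$. Its standard analysis (d'Aspremont et al., 2021, Chapter 4) shows that, from any $(u,w)$, one exact step multiplies
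$$
E=G(u)-G^*+\frac\mu2\|w-\theta^*\|^2
$$
by at most $1-1/r$.

The function $\sqrt{G-G^*}$ is $r\sqrt{\mu/2}$-Lipschitz, which has two consequences. First, an error of norm $\zeta$ in $\tilde g$ changes the new value of $\sqrt E$ by at most $\zeta/(r\sqrt\mu)\le\zeta/r$. Second, since $\|\theta-u\|\le(\|u-\theta^*\|+\|w-\theta^*\|)/r$, strong convexity gives
$$
\sqrt{G(\theta)-G^*}\le2\sqrt{G(u)-G^*}+\sqrt{\mu/2}\,\|w-\theta^*\|\le\sqrt{5E}.
$$
In turn, $\|\nabla G(\theta)\|^2\le20r^2E$.

Call a round *accurate* if the point it produces has $\gamma_\theta(\nabla f(\beta))\le10\eta$. By (3), such a round has $\zeta\le r^{-2}$. Initially $E\le\mu r^2\|\theta^*\|^2\le2r^2$. So if the first $k$ rounds are accurate, then afterwards
$$
\sqrt E\le\sqrt2\,re^{-k/(2r)}+2r^{-2}\le2r. \tag{18}
$$
In the following round, therefore,
$$
G(\theta)-G^*\le20r^2,\qquad\|\nabla G(\theta)\|^2\le80r^4. \tag{19}
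$$

*Step 3: every round is accurate.* Consider a round all of whose predecessors were accurate. We verify the hypotheses of Lemma 3 at level $l+1$, where the relevant gap is $\gamma_\theta$.

By (17) and (19), the gradients at the ends of the earlier rounds have $\gamma\le81r^4$, as does $a$. So the current gradient has $\gamma_\theta\le81r^4+20r^2\le r^6$.

The updates make $\theta$ a convex combination of $0$ and the earlier values of $h$. By (15), $\|\theta\|_B\le2+81r^4$. If $\gamma_\theta(\alpha')\le r^6$, then (15), (17) and (19) give $\|\alpha'-a\|_B\le4r^8$. Hence
$$
\|v(\alpha')\|_B\le2+81r^4+4r^6\le r^7. \tag{20}
$$
Also, for every $\alpha$, (4), (17) and (19) give
$$
\|\alpha-\alpha_\theta\|_B\le2+\gamma(\alpha)+\gamma(\alpha_\theta)\le r^5(1+\gamma_\theta(\alpha)).
$$
By (5), condition (9) holds, since $r^{-35}\cdot r^7\cdot r^5\le\eta$. So, conditionally on the past, (10) holds reliably and the round is accurate. A union bound over the first failing round, together with the probability $\delta_0$ for (5), shows that (10) reliably holds in all $T$ rounds.

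*Step 4: conclusion.* Since $T-1\ge6r\log r$, (18) gives $\sqrt E\le4r^{-2}$ before the last round. In that round, $\|\nabla G(\theta)\|^2\le320r^{-2}$. By (10) and (17), its last two gradients satisfy
$$
\gamma(\alpha^\pm)\le30r^2\eta+320r^{-2}\le1/2.
$$
This proves (7).

It follows from (3) that $\|\alpha^-\|\le\|a\|+3$. From (15) and the choice of $\omega$, $\|\alpha^+\|_B\le\|a\|+3$. By (4) and (5), $|\langle\Pi v,v'\rangle|\le17\|v\|_B\|v'\|_B$. Combining this with (10) and (20),
$$
\langle\alpha^+,\beta^+-c\rangle\le17r^7(\|a\|+3)+r^{-2}(\|a\|+4)\le r^8(1+\|a\|).
$$
This proves (8). ∎
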